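# BetBase: The Exact Limit of Cleaning RAG Knowledge Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented generation (RAG) can be poisoned by inserting malicious documents into the knowledge database. Cleaning the database before deployment costs nothing at query time, but existing cleaners have no guarantee against an attacker who adapts to them. We determine how much security any cleaner can provide.

Suppose about $n$ benign embeddings are uniform on the unit sphere of $\mathbb R^d$ and the retriever returns the top $N$. Let $\gamma$ be the fraction of retrieved documents that the best attacker holds against the best cleaner with vanishing false positive rate. We prove that $\gamma$ is asymptotically the solution of
$$N\Big(\log\frac1{1-\gamma}-\gamma\Big)=\frac d2\log\log n,$$
for every attack budget from $N$ to $n^{1-c}$. The lower bound holds for all cleaners, whatever their running time. The upper bound is attained by BetBase, a new randomized cleaner. BetBase also protects any retriever over any known benign distribution, with the logarithm of the number of possible questions as the leading term on the right. Finally, under the bipartite planted clique conjecture, polynomial-time cleaners fail for all $N=o(\sqrt n)$ when $n$ is polynomial in $d$.

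## 1 Introduction

A RAG system answers a question by giving a large language model (LLM) the $N$ most similar documents in a knowledge database (Lewis et al., 2020). Anyone who can add documents can try to fill these $N$ slots and dictate the answer (Zou et al., 2025).

Jin et al. (2026) proposed to clean the database once, before any question is asked. Their detector, CleanBase, deletes cliques of unusually similar documents. It relies on a trade-off: documents aimed at one question should resemble each other, so an attacker must give up either stealth or success.

The evidence for this trade-off is experimental. Their error bounds depend on a similarity distribution that the attacker controls. Their white-box adaptive attack raises the average false negative rate to 96%, and they note that CleanBase has no provable security guarantee. This leaves a basic question: *how much of the retrieved context can an adaptive attacker hold after the best possible cleaning?*

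**Our work.** We answer this question exactly for isotropic embeddings in high dimension. The formula in the abstract has three consequences.

First, if $N=o(d\log\log n)$, the attacker holds almost all of the context. For fixed $N$, inserting exactly $N$ documents suffices. In this model no cleaner of embeddings can help, including the approximate-clique, community and Sybil detectors that Jin et al. suggest as next steps.

Second, cleaning works for long contexts. The threshold for a benign majority is
$$N=(1+o(1))\frac{d\log\log n}{2\log 2-1}.$$

Third, against the optimal cleaner, inserting $n^{1-c}$ documents is asymptotically no better than inserting $N$.

Our contributions are the following:

- We design BetBase and bound the malicious share of the retrieved context for every retriever and every attack in the threat model. For a finite set of questions, the required $N$ grows only logarithmically with the attack budget.
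- We prove a matching lower bound for all cleaners, which gives the exact limit.
- We separate polynomial-time cleaning from unrestricted cleaning (conditionally), and unrestricted cleaning from query-time filtering (unconditionally).

## 2 Related Work

### 2.1 Attacks and Defenses for RAG

**Attacks.** PoisonedRAG (Zou et al., 2025) inserts several documents per target question. CamoDocs (Jung et al., 2026) disperses their embeddings to evade clustering. These attacks are evaluated experimentally against particular defenses.

**Securing the retrieved context.** Certified defenses such as RobustRAG (Xiang et al., 2024) and RAGSentinel (Quan et al., 2026) assume that only a few, or a minority, of the retrieved documents are malicious. We determine when cleaning can enforce such a bound on the malicious share.

**Securing the knowledge database.** Besides CleanBase, the closest work is by Pathak and Sharma (2026). They argue that coordinated poisoning defeats admission-time filters but can be detected at retrieval time. They bound a filter's advantage by the total variation distance between malicious and legitimate batches, and they assess that distance experimentally. We prove indistinguishability, even for cleaners that see the whole database, and we find the context size at which it ends.

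### 2.2 Techniques

Charging clean deletions to corrupted points is the principle of filtering in robust statistics (Diakonikolas et al., 2016). Klivans et al. (2025) filter against a reference sample and control sums up to an error proportional to the sample size. Retrieval requires control of the malicious share within $N\ll n$ points that are selected after filtering. Sequential rejection also appears in online thinning (Dwivedi et al., 2016) and in prediction under injections (Goel et al., 2023).

BetBase borrows exponential weights for admission control (Awerbuch et al., 1993), testing by betting (Shafer, 2021), and PAC-Bayesian perturbation (Catoni and Giulini, 2017). Our lower bound uses the truncated second moment method from combinatorial testing (Addario-Berry et al., 2010; Arias-Castro and Verzelen, 2014). Our hardness proof uses Gaussianization and cloning (Ma and Wu, 2015; Brennan et al., 2018).

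## 3 Problem Formulation

Documents lie in a standard Borel space $\mathcal X$, and questions lie in a set $Q$. The benign database $D_b$ consists of $\mathrm{Poi}(n)$ independent samples from a distribution $\mu$, where $n$ is an integer. The retriever ranks documents by a score $s(x,q)$.

We assume that $s(x,q)$ has no atoms when $x\sim\mu$, which random tie-breaking keys can ensure. For $0<\lambda<n$, the *cap* $C(q,\lambda)$ is a set $\{x:s(x,q)\ge\text{const}\}$ of $\mu$-measure $\lambda/n$. It holds $\lambda$ benign documents on average. We put $C(q,n)=\mathcal X$.

In the *isotropic model*, $\mathcal X=Q$ is the unit sphere of $\mathbb R^d$, $\mu$ is uniform, and $s(x,q)=\langle x,q\rangle$. We fix $c\in(0,1)$ and let $d\to\infty$ with
$$d^{2+c}\le n\le e^{o(d)}.$$

### 3.1 Threat Model

**Attacker's goal.** The attacker wants its documents to be retrieved for a target question $q$.

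**Attacker's background knowledge.** The attacker knows $\mu$, the retriever and the cleaning algorithm. As in Jin et al. (2026), it does not see the benign documents. It also does not see the cleaner's coins.

**Attacker's capability.** An *attack of budget $M$* is a random pair $(q,D_m)$, independent of $D_b$ and of those coins. Here $D_m$ is any finite multiset of documents with $\mathbb E|D_m|\le M$. It may be empty, or it may be aimed at many questions at once.

**Defender's goal, background knowledge, and capability.** A *cleaner* knows $n$, $\mu$ and $s$, but not $q$. It receives the unordered multiset $D=D_b+D_m$ and keeps a subset $S$. Ordinary top-$N$ retrieval is then run on $S$. The cleaner should delete few benign documents and let few malicious ones be retrieved.

## 4 Our BetBase

All logarithms are natural. For $\gamma\in(0,1)$, write
$$\kappa=\frac{\gamma}{1-\gamma},\qquad I(\gamma)=\log\frac1{1-\gamma}-\gamma,\qquad b=\log n,\qquad H=\frac d2\log b .$$

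### 4.1 Motivation

A cap with mean $(1-\gamma)N$ holds $N$ benign documents with probability about $e^{-NI(\gamma)}$. Two such caps are nearly disjoint once their centers are much more than $1/\sqrt b$ apart, so there are about $e^H$ essentially different caps. This suggests that an attacker can hide a share $\gamma$ exactly when $NI(\gamma)<H$.

It is harder to turn this count into a cleaner. Deleting every overfull cap is too costly. Inserting $N$ copies of one point overfills every cap through that point, and those caps cover almost the whole sphere. Deleting overfull caps one at a time invites decoys, which strip benign documents from the target's cap and leave room for malicious ones.

BetBase instead makes its decisions in random order, so the acceptance rule is fixed before each document arrives. It compares the accepted count in a cap with the benign count *expected under the same rule*. A decoy lowers both quantities together.

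### 4.2 Step I: Choosing Tests

A *test family* is a probability distribution $\pi$ over indices $e$, together with jointly measurable functions $f_e,g_e:\mathcal X\to[0,1]$ satisfying
$$\delta g_e\le f_e\le g_e$$
for some $\delta>0$. We use two families.

**Indicator tests** (finite $Q$). The index $e=(q,j)$ is uniform on $Q\times\{1,\dots,n\}$. Both $f_e$ and $g_e$ are the indicator of $C(q,j)$, and $\delta=1$.

**Smooth tests** (isotropic model). Define $s_j$ by $C(q,j)=\{x:\langle x,q\rangle\ge s_j\}$, and set
$$\beta=\frac c{10},\quad \delta=n^{-5\beta},\quad \omega=\frac1{\log b},\quad L=\frac{\sqrt{db}}\beta,\quad \theta=\frac{\omega^2\beta}{\sqrt b}.$$
The index is $e=(v,j)$, with $v$ uniform in the centered ball of radius $1+\theta$ and $j$ independently uniform in $\{1,\dots,n-1\}$. Let
$$A_e(x)=L(s_j-\langle x,v\rangle)-\omega .$$
If $A_e(x)\le0$, put $f_e(x)=g_e(x)=1$. Otherwise put $g_e(x)=\exp(-A_e(x))$ and $f_e(x)=\delta g_e(x)$.

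### 4.3 Step II: Mixing in Reference Points

Fix parameters $\gamma,\eta\in(0,1)$, and let $\rho=(1+\eta)^2\kappa/\eta$ and $y=\eta/(1+\eta)$. Draw $\mathrm{Poi}(\rho n)$ independent *reference points* from $\mu$. Give every document and every reference point an independent uniform arrival time in $[0,1]$.

### 4.4 Step III: Betting and Deleting

Each test has a wealth $W(e)$, initially $1$. Process the arrivals in time order, and accept an arrival $x$ with probability
$$a(x)=\Big(1+\int W(e)\,g_e(x)\,\pi(de)\Big)^{-1}.$$
When a document $x$ is accepted, multiply each $W(e)$ by $1+\kappa f_e(x)$. When a reference point $x$ is accepted, multiply each $W(e)$ by $1-yf_e(x)$. A rejected arrival changes nothing. The output $S$ consists of the accepted documents of $D$.

## 5 Theoretical Analysis

### 5.1 Definitions

**Definition 1 (Error rates and precision).** For a given cleaner and attack,
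$$\mathrm{FPR}=\frac{\mathbb E[\#\text{ benign deleted}]}{n},\qquad \mathrm{FNR}=\frac{\mathbb E[\#\text{ malicious kept}]}{\mathbb E|D_m|}.$$
We write $\mathrm{FPR}_0$ for the FPR when $D_m$ is empty. The attacker's *precision*, $\mathrm{Prec}$, is the number of malicious documents retrieved from $S$ for $q$, divided by $N$.

**Definition 2 (Value of cleaning).** Let
$$V(N,M,\varepsilon)=\inf_{\text{cleaners}}\ \sup_{\text{attacks}}\ \mathbb E[\mathrm{Prec}].$$
The supremum is over attacks of budget $M$. The infimum is over cleaners with $\mathrm{FPR}\le\varepsilon$ against all such attacks.

**Definition 3 (Cap attack).** The *$(\gamma,K)$ cap attack* draws $q$ from a distribution $\nu$. It then inserts $\mathrm{Poi}(\gamma K)$ independent samples from $\mu$ conditioned on $C(q,(1-\gamma)K)$.

### 5.2 The Exact Limit

**Theorem 1 (Exact Limit of Cleaning).** *In the isotropic model, let $1\le N\le M\le n^{1-c}$ and $n^{-c/3}\le\varepsilon=o(1)$. Let $\gamma^*\in(0,1)$ solve $NI(\gamma^*)=H$. Then*
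$$V(N,M,\varepsilon)=\gamma^*+o(1).$$

*Proof.* See Appendix D, which combines Theorems 3 and 4.

### 5.3 Upper Bounds of FPR and Precision

**Theorem 2 (Any Retriever).** *Let $\mu$ and $s$ be arbitrary, and let $Q$ be finite. Against every attack of budget $M$, BetBase with indicator tests has*
$$\mathrm{FPR}\le\frac{M+1/\kappa}{\eta n}.$$
*If moreover*
$$N\big(I(\gamma)-3\eta\gamma\big)\ge\log|Q|+\log\big(n^4(1+\kappa M)\big)+4\kappa,$$
*then $\mathrm{Prec}\le\gamma+2\sqrt{b/N}$ with probability at least $1-3/n$.*

*Proof.* See Appendix A.

**Theorem 3 (Isotropic Model).** *Fix $\gamma,\alpha\in(0,1)$. Suppose $M\le n^{1-c}$, $N\le n/4$ and $NI(\gamma)\ge(1+\alpha)H$. Run BetBase with smooth tests and $\eta=1/b$. Then $\mathrm{FPR}\le n^{-c/3}$ for large $d$, and $\mathrm{Prec}\le\gamma+o(1)$ with probability $1-o(1)$. Both bounds are uniform over attacks of budget $M$.*

*Proof.* See Appendix B.

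### 5.4 Lower Bounds

**Theorem 4 (Undetectable Attacks).** *Fix $\gamma,\alpha\in(0,1)$. Against the $(\gamma,K)$ cap attack with uniform $\nu$, we have*
$$\mathrm{FPR}_0+\mathrm{FNR}\ge1-o(1),$$
*uniformly over all cleaners, in each of the following cases.*

*(a) The model is isotropic, $K\ge1$, and $KI(\gamma)\le(1-\alpha)H$.*

*(b) The set $Q$ is finite, $\mu$ is uniform on $[0,1]^Q$, and $s(x,q)=x_q$. Moreover $n\to\infty$, $b=o(K)$, $K=o(\sqrt n)$, and $KI(\gamma)\le(1-\alpha)\log|Q|$.*

*Proof.* See Appendix C.

The *bipartite planted clique conjecture* (Brennan and Bresler, 2020, Conjecture 2.3) concerns polynomially related $n_1,n_2$ and sizes $k_i=o(\sqrt{n_i})$. It says that no polynomial-time algorithm distinguishes a uniformly random $n_1\times n_2$ binary matrix from one with a randomly placed all-ones $k_1\times k_2$ submatrix. We need it only for algorithms whose error tends to zero.

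**Theorem 5 (Polynomial-Time Cleaners).** *Assume this conjecture. In the isotropic model, let $n\le d^{O(1)}$, and let $M$ be an integer with $b^2\le M=o(\sqrt n)$. There is an attack with $M$ documents that all outrank every benign document with probability $1-o(1)$. For every constant $\Delta>0$, no polynomial-time cleaner achieves $\mathrm{FPR}+\mathrm{FNR}\le1-\Delta$ against this attack for all large $d$.*

*Proof.* See Appendix E.

**Remarks.** Deleting documents at random gives $\mathrm{FPR}+\mathrm{FNR}=1$, so Theorems 4 and 5 rule out any constant advantage over guessing. In Theorem 5, $\mathbb E[\mathrm{Prec}]\ge\mathrm{FNR}-o(1)$ for every $N\le M$. Theorem 4(b) shows that the leading term $\log|Q|/I(\gamma)$ in Theorem 2 cannot be improved in general.

Theorem 2 covers every dense retriever whose query vectors have $k$-bit coordinates, since then $\log|Q|\le kd$. Given a sampler for $\mu$ and the cap thresholds, BetBase uses $O(n|Q|)$ operations per arrival. It is therefore polynomial for a polynomial-size list of anticipated questions. In the absence of an attack, it deletes at most $1/(\eta\kappa)$ documents in expectation.

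Taking $Q=\{q\}$ turns BetBase into a query-time filter. For the isotropic model with $n$ polynomial in $d$, a benign majority thus requires the following context sizes.

| Defense | Context size |
|---|---|
| Query-time filtering | $O(\log n)$ suffices |
| Cleaning in unlimited time | $(2.588\ldots+o(1))\,d\log\log n$ is the threshold |
| Cleaning in polynomial time | $o(\sqrt n)$ does not suffice (conditional) |

## 6 Discussion and Limitations

**The model.** Real embeddings are not isotropic, and $\log\log n$ grows so slowly that lower-order terms matter at practical sizes. Theorem 1 is therefore not a numerical prediction, and we report no experiments. Theorem 2 and Lemma 4 (Appendix C) are non-asymptotic and hold for every $\mu$.

**The attacker.** The isotropic lower bounds assume that a malicious text can be given a prescribed embedding, and that the cleaner sees only embeddings. They do not rule out defenses based on text or provenance. The upper bounds assume that the attacker does not see $D_b$.

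**The defender.** BetBase must know $\mu$. Under attack, it may delete the benign documents most relevant to the target. Some such loss is unavoidable, because under a cap attack the benign and malicious documents in the cap are exchangeable.

## 7 Conclusion and Future Work

The trade-off between stealth and success that motivates CleanBase exists, and for isotropic embeddings it is $NI(\gamma)=\frac d2\log\log n$. It constrains the attacker only when the context is long or the set of protected questions is small. Natural next steps are to learn $\mu$ from the poisoned database and to handle attackers who can read the benign documents.

## A Proof of Theorem 2

The three lemmas in this appendix hold for any test family.

Reveal the attack and the arrival times of its documents at time $0$. Reveal every other arrival, and every acceptance coin, when it occurs. Let $W_t$ and $a_t$ be the wealth and the acceptance rule just before time $t$. Both are predictable. Define the random measure
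$$\Lambda(dx)=n\Big(\int_0^1a_t(x)\,dt\Big)\mu(dx).$$
We write $\Lambda(f)=\int f\,d\Lambda$. Let $S_b$ be the kept benign documents, and let $S(C)$ and $S_b(C)$ denote counts in a set $C$. For the target $q$, put $C_j=C(q,j)$ and $\Lambda_j=\Lambda(C_j)$.

Accepted benign documents form a point process with predictable intensity $na_t(x)\mu(dx)\,dt$. We use two standard consequences (Brémaud, 1981).

**(P1)** For predictable $\psi_t(x)\ge0$, the expected sum of $\psi$ over these points is $\mathbb E\,n\iint\psi_ta_t\,d\mu\,dt$.

**(P2)** For a bounded function $\psi>-1$ known at time $0$,
$$\mathbb E\Big[\exp(-\Lambda(\psi))\prod_{x\in S_b}(1+\psi(x))\Big]\le1 .$$

The same statements hold for accepted reference points, with $n$ and $\Lambda$ multiplied by $\rho$. By (P1), $n\cdot\mathrm{FPR}=\mathbb E[n-\Lambda(\mathcal X)]$.

**Lemma 1.** *Let $\Phi=\int W\,d\pi$ be the total wealth at the end. Then*
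$$\mathbb E\Phi+\eta\kappa\delta\, n\cdot\mathrm{FPR}\le1+\kappa M .$$

*Proof.* Let $F_t(x)=\int W_t(e)f_e(x)\,\pi(de)$. The definition of $a_t$ and the inequalities $\delta g_e\le f_e\le g_e$ give
$$\delta(1-a_t)\le F_ta_t\le1-a_t .$$
Hence $J=\mathbb E\,n\iint F_ta_t\,d\mu\,dt$ satisfies $\delta n\cdot\mathrm{FPR}\le J\le n$.

By (P1), benign documents raise the total wealth by $\kappa J$ in expectation, and reference points lower it by $\rho yJ=(1+\eta)\kappa J$. A malicious document $x$ arriving at time $t$ raises it by $\kappa F_t(x)a_t(x)\le\kappa$ in conditional expectation. Therefore $\mathbb E\Phi\le1+\kappa M-\eta\kappa J$. ∎

**Lemma 2.** *Let $\{\pi_j\}$ be at most $n$ distributions over tests, determined by $q$, with $\pi_j\le e^h\pi$. With probability at least $1-3/n$, the following hold for all $j$:*
$$S_b(C_j)\ge\Lambda_j-2\sqrt{Nb}\quad\text{whenever }\Lambda_j\le N,\tag{1}$$
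$$\int\Big[\sum_{x\in S}\log(1+\kappa f_e(x))-(1+\eta)^2\kappa\Lambda(f_e)\Big]\pi_j(de)\le h+\log\big(n^3(1+\kappa M)\big).\tag{2}$$

*Proof.* Apply (P2) to $\psi=(e^{-\sigma}-1)\mathbf 1_{C_j}$ with $\sigma=2\sqrt{b/N}$. By Markov's inequality and a union bound, with probability at least $1-1/n$, all $j$ satisfy
$$\sigma S_b(C_j)\ge(1-e^{-\sigma})\Lambda_j-2b .$$
Since $1-e^{-\sigma}\ge\sigma-\sigma^2/2$, this gives (1).

For (2), take the product over accepted reference points and define
$$U(e)=\exp\big(-(1+\eta)^2\kappa\Lambda(f_e)\big)\prod_x\big(1-yf_e(x)\big)^{-1}.$$
The function $\psi=yf_e/(1-yf_e)$ is at most $\eta f_e$, and $\rho\eta=(1+\eta)^2\kappa$. So (P2) gives $\mathbb E[U(e)\mid q]\le1$.

The integrand in (2) equals $\log W(e)+\log U(e)$, where $W$ is the final wealth. By Jensen's inequality, its integral is at most
$$h+\log\Phi+\log\int U\,d\pi_j .$$
By Lemma 1 and Markov's inequality, $\Phi\le n(1+\kappa M)$ and $\sum_j\int U\,d\pi_j\le n^2$, except with probability $2/n$. ∎

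Let $\ell=(1-\gamma)N$. Let $j^*$ be the least $j$ with $\Lambda_j\ge\ell$, or $n$ if there is none. Since $\Lambda\le n\mu$, the sequence $0,\Lambda_1,\Lambda_2,\dots$ has increments at most $1$. Hence $\Lambda_{j^*}\le\ell+1$.

**Lemma 3.** *Suppose that $\gamma N\ge1$, that (1) holds, and that*
$$S(C_{j^*})\log(1+\kappa)\le\kappa\Lambda_{j^*}+NI(\gamma)-\kappa .\tag{3}$$
*Then $\mathrm{Prec}\le\gamma+2\sqrt{b/N}$.*

*Proof.* We have $N\log(1+\kappa)=\kappa\ell+NI(\gamma)$. So (3) reads
$$(S(C_{j^*})-N)\log(1+\kappa)\le\kappa(\Lambda_{j^*}-\ell-1).$$
The right side is nonpositive and $\kappa\ge\log(1+\kappa)$. Therefore
$$S(C_{j^*})\le N+\Lambda_{j^*}-\ell-1\le N .$$
Also $\Lambda_{j^*}\le\ell+1\le N$, so (1) applies to $j^*$.

If $\Lambda_{j^*}\ge\ell$, every kept document in $C_{j^*}$ is retrieved, and at least $\ell-2\sqrt{Nb}$ of them are benign. Otherwise $C_{j^*}=\mathcal X$. Subtracting (1) then shows that at most $N-\ell+2\sqrt{Nb}$ malicious documents are kept in total. ∎

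*Proof of Theorem 2.* The FPR bound is Lemma 1 with $\delta=1$. Since $I(\gamma)\le\kappa-\gamma=\kappa\gamma$, the hypothesis on $N$ implies $\gamma N\ge4$.

Apply Lemma 2 with $\pi_j$ the point mass at $(q,j)$ and $h=\log(n|Q|)$. We have $(1+\eta)^2\le1+3\eta$ and $\kappa\Lambda_{j^*}\le\gamma N+\kappa$. So (2) yields
$$S(C_{j^*})\log(1+\kappa)\le\kappa\Lambda_{j^*}+3\eta\gamma N+3\kappa+\log\big(n^4|Q|(1+\kappa M)\big).$$
By the hypothesis on $N$, this implies (3), and Lemma 3 applies. ∎

## B Proof of Theorem 3

We use standard facts about a uniform unit vector $x$. For a fixed unit vector $q$, the coordinate $z=\langle x,q\rangle$ has density $c_d(1-z^2)^{(d-3)/2}$ with $c_d=\Theta(\sqrt d)$. It also satisfies
$$\mathbb Ee^{\sigma z}\le e^{\sigma^2/(2d)},\qquad \Psi(s):=\Pr(z\ge s)\le e^{-ds^2/2}\quad(s\ge0).\tag{4}$$
In particular, $|s_j|\le\sqrt{2b/d}$ for $1\le j<n$. Throughout, $d$ is large.

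**False positives.** Lemma 1 gives
$$\mathrm{FPR}\le\frac{M+1/\kappa}{\eta\delta n}=O(bn^{-c/2})\le n^{-c/3}.$$
By Markov's inequality, $\Lambda(\mathcal X)\ge n/2$ with probability $1-o(1)$. In that case $j^*<n$.

**Perturbing the target.** For $j<n$, let $\pi_j$ be the law of $(v,j)$ with $v$ uniform in the ball of radius $\theta$ around $q$. Then $\pi_j\le e^h\pi$ with
$$h=b+d\log(1+1/\theta)=(1+o(1))H.$$
Define the *depth* of $x$ as $u=L(s_j-\langle x,q\rangle)$, so that $C_j=\{u\le0\}$. Under $\pi_j$ we have $A_e(x)=u-\omega-\xi$, where $\xi=L\langle x,v-q\rangle$. Since $L\theta/\sqrt d=\omega^2$, (4) gives
$$\mathbb Ee^{\sigma\xi}\le e^{\sigma^2\omega^4/2}.$$

If $u\le0$, then $f_e(x)=1$ unless $\xi<-\omega$. That event has probability at most $e^{-1/(2\omega^2)}=o(1)$. Hence
$$\int\sum_{x\in S}\log(1+\kappa f_e(x))\,\pi_j(de)\ge(1-o(1))\,S(C_j)\log(1+\kappa).\tag{5}$$
If $u>0$, the moment bound with $\sigma=1/\omega$ and with $\sigma=1$ gives
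$$\int f_e(x)\,\pi_j(de)\le\Pr(\xi\ge u-\omega)+\delta\,\mathbb Ee^{\omega+\xi-u}\le3e^{-u/\omega}+2\delta e^{-u}.\tag{6}$$

**No attack can concentrate $\Lambda$ just outside a cap.** Each $\log g_e$ is $L(1+\theta)$-Lipschitz. A bound on the Lipschitz constant of the logarithm is preserved by positive combinations, by adding $1$, and by taking reciprocals. So, whatever the wealths are, $\log(d\Lambda/d\mu)$ is $L(1+\theta)$-Lipschitz.

Write $x=zq+\sqrt{1-z^2}\,x'$, where $x'$ is a unit vector orthogonal to $q$. Under $\mu$, the variables $z$ and $x'$ are independent. For depths $u\in[-1,b]$, we have $|z|\le2\sqrt{b/d}=o(1)$. On this range, the curve $z\mapsto x$ has speed $1+o(1)$. The log-density of $z$ has derivative at most $3\sqrt{db}=3\beta L$ in absolute value.

Let $\varphi$ be the density of the depth under $\Lambda$. Averaging over $x'$ shows that $\log\varphi$ is $(1+4\beta)$-Lipschitz on $[-1,b]$. Since $1+4\beta\le2$,
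$$\Lambda_j\ge\int_{-1}^0\varphi\ge\frac{\varphi(0)}3,\qquad\text{and so}\qquad\varphi(u)\le3\Lambda_je^{(1+4\beta)u}\quad(0\le u\le b).$$
For $u>b$, the bound (6) is at most $5/n$, while $\Lambda(\mathcal X)\le n$. Therefore
$$\begin{aligned}\int\Lambda(f_e)\,\pi_j(de)&\le\Lambda_j+3\Lambda_j\int_0^be^{(1+4\beta)u}\big(3e^{-u/\omega}+2\delta e^{-u}\big)\,du+5\\&\le\big(1+18\omega+6bn^{-\beta}\big)\Lambda_j+5=(1+o(1))\Lambda_j+5 .\end{aligned}\tag{7}$$

**Conclusion.** Insert (5) and (7) into (2) at $j=j^*$. We have $\Lambda_{j^*}\le N$, $H=O(N)$ and $b=o(H)$. Hence
$$S(C_{j^*})\log(1+\kappa)\le\kappa\Lambda_{j^*}+H+o(N).$$
Since $H\le NI(\gamma)/(1+\alpha)$, inequality (3) holds for large $d$. Lemma 3 gives $\mathrm{Prec}\le\gamma+2\sqrt{b/N}=\gamma+o(1)$. None of the error terms depends on the attack. ∎

## C Proof of Theorem 4

Put $\lambda=(1-\gamma)K$, $p=\lambda/n$ and $C_q=C(q,\lambda)$. Draw $q\sim\nu$, and then draw $x\sim\mu(\cdot\mid C_q)$. Finally, draw a fresh $q'$ from the conditional law of $q$ given $x$. Thus $q$ and $q'$ are two questions whose caps share a document. Let
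$$r=\mu(C_q\cap C_{q'})/p$$
be the relative overlap of their caps. Let $\mathrm{FPR}_\nu$ be the probability that the cleaner deletes $x$ from $D_b+x$.

**Lemma 4.** *Let $\mu$, $s$ and $\nu$ be arbitrary, and let $h>KI(\gamma)$. Put*
$$\zeta=\frac{K\log^2(1+\kappa)}{(h-KI(\gamma))^2},\qquad\mathcal E=\mathbb E\min\{e^{\kappa^2\lambda r}-1,\ e^h\}.$$
*Against the $(\gamma,K)$ cap attack, every cleaner satisfies*
$$\mathrm{FPR}_\nu+\mathrm{FNR}\ge1-\zeta-\tfrac12\sqrt{2\zeta+\mathcal E}.$$

*Proof.* Let $\mathrm{del}(x,X)$ be the probability that the cleaner deletes $x$ from $X+x$. For a Poisson process $Y$ with intensity measure $m$, the Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that
$$\mathbb E\sum_{x\in Y}\psi(x,Y-x)=\int\mathbb E\psi(x,Y)\,m(dx)\qquad(\psi\ge0).$$
Applying it to $D_m$, given $q$ and $D_b$, yields
$$1-\mathrm{FNR}=\mathbb E_{q,x}\,\mathbb E_{X\sim P_q}\mathrm{del}(x,X),$$
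where $P_q$ is the law of the poisoned database with target $q$.

Let $\mathbb E_0$ denote expectation over a clean database $X$. The likelihood ratio of $P_q$ with respect to the clean law is
$$\mathcal L_q=(1+\kappa)^{X(C_q)}e^{-\kappa\lambda}.$$
Under $P_q$, the count $X(C_q)$ is $\mathrm{Poi}(K)$. So $\log\mathcal L_q$ has mean $KI(\gamma)$ and variance $K\log^2(1+\kappa)$. The probability $\zeta'=P_q(\mathcal L_q>e^h)$ does not depend on $q$, and it is at most $\zeta$ by Chebyshev's inequality.

Let $\tilde{\mathcal L}_q=\mathcal L_q\mathbf 1\{\mathcal L_q\le e^h\}$ and $Z_x=\mathbb E_{q\mid x}\tilde{\mathcal L}_q$. Then $\mathbb E_0Z_x=1-\zeta'$. A $[0,1]$-valued variable has variance at most $1/4$, so Cauchy–Schwarz gives
$$1-\mathrm{FNR}\le\zeta+\mathbb E_x\mathbb E_0[Z_x\,\mathrm{del}(x,X)]\le\zeta+\mathrm{FPR}_\nu+\tfrac12\sqrt{\mathbb E_x\mathrm{Var}_0Z_x}.$$

The Poisson generating function gives $\mathbb E_0\mathcal L_q\mathcal L_{q'}=e^{\kappa^2\lambda r}$. The truncation gives $\mathbb E_0\tilde{\mathcal L}_q\tilde{\mathcal L}_{q'}\le e^h$. Hence $\mathbb E_x\mathbb E_0Z_x^2\le1+\mathcal E$, and so $\mathbb E_x\mathrm{Var}_0Z_x\le\mathcal E+2\zeta$. ∎

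**Proof of (a).** By symmetry $x$ is uniform, so the Mecke formula gives $\mathrm{FPR}_\nu=\mathrm{FPR}_0$. Take $h=(1-\alpha/2)H$. Since $K=O(H)$, we have $\zeta=O(1/H)$. It remains to show that $\mathcal E\to0$.

We have $1-\gamma\le\lambda=O(d\log b)\le d^{1+o(1)}$. Consequently
$$1/p=e^{o(d)},\qquad p\le d^{-1-c+o(1)},\qquad \log(1/p)\ge b/2 .$$

We first bound the overlap. Let $\Psi(s)=p$ and $w=\langle q,q'\rangle$. The intersection $C_q\cap C_{q'}$ lies in the cap in direction $q+q'$ with threshold $s'=s\sqrt{2/(1+w)}$. For $s\le z\le1-(s'-s)$,
$$\frac{1-(z+s'-s)^2}{1-z^2}\le e^{-(s'^2-s^2)} .$$
Shifting the integral that defines $\Psi(s')$ therefore gives
$$r\le\frac{\Psi(s')}{\Psi(s)}\le\exp\Big(-\frac{(d-3)s^2}2\cdot\frac{1-w}{1+w}\Big).$$
By (4), $s=o(1)$. Integrating the density over $[s,s+d^{-1/2}]$ shows that
$$\log(1/p)\le(1+o(1))(s\sqrt d+1)^2/2+O(1).$$
Hence, uniformly in $w$,
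$$r\le p^{(1-o(1))(1-w)/(1+w)}.\tag{8}$$

Every point lies in a fraction $p$ of the caps. So $(q,q')$ has density $r/p$ with respect to a pair of independent uniform vectors. Put $w_0=c/20$ and $\tau=(\log b)^2/b$, and split $\mathcal E$ into three ranges.

*Range $w\le w_0$.* By (8), $r\le p^{1-3w_0}$. Also $\lambda p^{1-6w_0}\to0$, because $(1+c)(1-0.3c)>1$. Thus $\kappa^2\lambda r=o(1)$, and this range contributes at most
$$\sup\frac rp\cdot2\kappa^2\lambda r\le2\kappa^2\lambda p^{1-6w_0}\to0 .$$

*Range $w_0<w\le1-\tau$.* By (8), $r\le\exp(-(\log b)^2/5)$, so $\kappa^2\lambda r=o(d)$. By (4), this range contributes at most
$$p^{-1}e^{o(d)}e^{-dw_0^2/2}\to0 .$$

*Range $w>1-\tau$.* For independent uniform vectors, this range has probability at most $c_d(2\tau)^{(d-3)/2}=e^{-(1-o(1))H}$. It contributes at most
$$p^{-1}e^he^{-(1-o(1))H}\to0 .$$

Lemma 4 now proves (a). ∎

**Proof of (b).** Take $h=(1-\alpha/2)\log|Q|$, so that $\zeta\to0$. If $q'\ne q$, then $r=p$. Moreover,
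$$\Pr(q'=q)=\mathbb E\frac1{1+\mathrm{Bin}(|Q|-1,p)}\le\frac1{p|Q|}.$$
Since $\lambda^2=o(n)$ and $b=o(\log|Q|)$,
$$\mathcal E\le e^{\kappa^2\lambda^2/n}-1+\frac{e^h}{p|Q|}\to0 .$$
The density of $x$ with respect to $\mu$ is the number of caps containing $x$, divided by $p|Q|$. Under $\mu$, this density has mean $1$ and variance at most $1/(p|Q|)\to0$. Hence $\mathrm{FPR}_\nu=\mathrm{FPR}_0+o(1)$, and Lemma 4 applies. ∎

## D Proof of Theorem 1

The function $I$ is a continuous increasing bijection from $(0,1)$ to $(0,\infty)$. It suffices to treat subsequences along which $\gamma^*\to\gamma_\infty\in[0,1]$, and along which $N$ is constant or tends to infinity.

**Upper bound.** Fix $\gamma$ with $\gamma_\infty<\gamma<1$; if $\gamma_\infty=1$, there is nothing to prove. Eventually $NI(\gamma)\ge(1+\alpha)H$ for some fixed $\alpha>0$. Theorem 3 gives $V\le\gamma+o(1)$.

**Lower bound when $N\to\infty$.** Fix $0<\gamma<\gamma_\infty$; if $\gamma_\infty=0$, there is nothing to prove. Use the $(\gamma,N)$ cap attack, whose budget is $\gamma N\le M$. An admissible cleaner has $\mathrm{FPR}_0\le\varepsilon$. By Theorem 4(a), it deletes $o(N)$ malicious documents in expectation.

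With probability $1-o(1)$, the cap therefore holds at least $\gamma N-o(N)$ kept malicious documents and at most $(1-\gamma)N+o(N)$ benign ones. On that event, $\mathrm{Prec}\ge\gamma-o(1)$.

**Lower bound when $N$ is constant.** Here $\gamma_\infty=1$. Fix $\gamma<1$ and use the $(\gamma,1)$ cap attack. By Theorem 4(a), the probability that any malicious document is deleted is $o(1)$. This remains true after conditioning on $|D_m|=N$, an event of constant probability.

The conditioned attack has budget $N$. Its cap holds no benign document with probability $e^{-(1-\gamma)}$. Hence $V\ge e^{-(1-\gamma)}-o(1)$.

In each case, let $\gamma\to\gamma_\infty$. ∎

## E Proof of Theorem 5

As usual in such reductions, real arithmetic and sampling from standard distributions have unit cost.

**The attack.** Let $k=\lfloor d^{1/3}\rfloor$, $T=\lceil b^2\rceil$ and $m=b^{-1}\sqrt{k/T}=d^{1/6-o(1)}$. Choose $q$ uniformly. Insert $M$ independent vectors
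$$\frac{mq+Z}{\|mq+Z\|},\qquad Z\sim\mathcal N(0,I_d).$$
With probability $1-o(1)$, Gaussian tail bounds put all their scores above $m/(3\sqrt d)$. By (4), with probability $1-o(1)$ all benign scores are at most $2\sqrt{b/d}$, which is smaller.

Suppose a polynomial-time cleaner has $\mathrm{FPR}+\mathrm{FNR}\le1-\Delta$ against this attack. We use it to detect an all-ones $M\times k$ submatrix planted in an $\lfloor n/2\rfloor\times d$ random binary matrix.

**Gaussianizing.** Let $G_1$ be $\mathcal N(1/b,1)$ conditioned on $[-b/2,b/2]$. Its density is at most twice the standard normal density. So $G_0=2\mathcal N(0,1)-G_1$ is a probability distribution, and both can be sampled by rejection.

Replace each entry $i\in\{0,1\}$ by a sample from $G_i$, and call the resulting matrix $Y$. Unplanted entries become standard normal. Planted entries are within total variation $e^{-\Omega(b^2)}$ of $\mathcal N(1/b,1)$. The total error is $o(1)$, and we ignore it below.

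**Cloning.** Draw independent standard Gaussian matrices $Z_1,\dots,Z_T$ with average $\bar Z$, and put
$$Y_i=Y/\sqrt T+Z_i-\bar Z .$$
Condition on the planted positions. Corresponding entries of $Y_i$ and $Y_{i'}$ have covariance $1/T+\mathbf 1\{i=i'\}-1/T$. So the $Y_i$ are independent and have unit-variance entries. Their planted rows share a mean vector of norm $m$.

For each $i$, rotate the rows of $Y_i$ by a fresh uniform orthogonal matrix, and normalize them. Add uniform unit vectors to bring the number of unplanted vectors up to a fresh $\mathrm{Poi}(n)$ value. This is possible except with probability $e^{-\Omega(n)}$. After shuffling, we have $T$ independent copies of the poisoned database.

**Voting.** Run the cleaner on each copy. By symmetry, a planted row is deleted with probability $1-\mathrm{FNR}+o(1)$, and any other row with probability $\mathrm{FPR}+o(1)$. The first probability exceeds the second by at least $\Delta-o(1)$. Since $T\ge\log^2n$, Hoeffding's inequality shows that, with probability $1-o(1)$, the $M$ most often deleted rows are exactly the planted ones.

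Answer "planted" if these rows have at least $k$ common ones in the original matrix. A uniformly random matrix has any such submatrix with probability at most $n^Md^k2^{-Mk}=o(1)$. The test therefore runs in polynomial time and has vanishing error, contradicting the conjecture. ∎
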